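# Converse theorems for predictive inference after model selection, for every family of Gaussian regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares models from a finite family $\mathcal M$ are fitted to $n$ observations from a centered Gaussian law with unknown covariance. Performance is measured conditional on the training sample, and guarantees must hold uniformly over all such laws. Let $\Lambda=\max_k(\log\#\mathcal M_k)/(n-k)$, where $\mathcal M_k$ consists of the candidates with $k$ variables. For every sequence of families whose residual degrees of freedom diverge, an asymptotically valid prediction interval as short as that of the conditionally best candidate exists if and only if $\Lambda\to0$. For every family whose models have at most $\gamma n$ variables, $\gamma<1$, we also determine two minimax quantities up to constants depending only on $\gamma$ and the nominal level. The unavoidable inflation of interval length is $e^\Lambda$. The error in estimating all logarithmic prediction errors at once is $\sqrt{L/n}+L/n$, where $L=1+\log\#\mathcal M$, and generalized cross-validation attains it.

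## 1. Introduction

### 1.1. Problem statement

Suppose that a regression model is chosen from a large family, fitted to the same data, and then used for many predictions. Stenbakken and Souders (1987), for instance, predict the behavior of converters from 64 of 8,192 possible measurements, with 88 training units. One would like to know how well each fitted candidate predicts. One would also like a valid prediction interval that is about as short as the interval of the best candidate.

For Gaussian data, Leeb (2008b, 2009) showed that a variant of generalized cross-validation (GCV) delivers both, outside an event of probability at most
$$C_1\,\#\mathcal M\,\exp[-C_2(n-|\mathcal M|)].\tag{1}$$
Here $\#\mathcal M$ is the number of candidates and $|\mathcal M|$ is the size of the largest.

The factor $\#\mathcal M$ comes from Bonferroni's inequality, and it looks wasteful. Families used in practice are highly structured, and neighboring models share almost all their variables. One might hope to replace $\log\#\mathcal M$ by a smaller measure of complexity, or to do better by shrinkage or averaging. We therefore ask: *for which families can the two goals be reached by any method at all, and what is lost when they cannot?*

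### 1.2. Overview of results

Write $\mathcal M_k$ for the candidates of size $k$, and set
$$\Lambda(\mathcal M)=\max_{k:\,\mathcal M_k\ne\emptyset}\frac{\log\#\mathcal M_k}{n-k}.$$
In each of the following results the family is given and arbitrary. The worst case is taken only over centered Gaussian laws.

* If $n-|\mathcal M|\to\infty$, either goal can be reached if and only if $\Lambda\to0$. In that case GCV reaches both (Theorem 4.1).
* If $|\mathcal M|\le\gamma n$, the best possible ratio of a valid interval's length to that of the best candidate is $e^\Lambda$, up to a constant factor (Theorem 4.2).
* If $|\mathcal M|\le\gamma n$, the accuracy that Bonferroni's inequality gives for GCV is minimax optimal, up to a constant factor (Theorem 3.2).

At these levels of precision, the way in which the candidates overlap is irrelevant.

### 1.3. Relation to earlier work

The sufficiency statements are direct consequences of the distribution theory of Breiman and Freedman (1983) and Leeb (2008a, 2009). Our contribution is the converses.

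It is well known that *some* large families carry a price. See Foster and George (1994) for all subsets, Tsybakov (2003) for least favorable dictionaries, and Birgé (2006) for a survey. Such examples leave open whether a given family is easier than its size suggests. We know of no earlier converse to (1) that applies to every family.

The closest result to Theorem 4.2 is due to Verzelen (2012). For the family of all $k$-subsets of $p$ variables, he shows that the minimax prediction risk grows exponentially in $k\log(p/k)/n$, with unspecified constants in the exponent. Theorem 4.2 identifies the exponent and covers all families. Criteria with multiplicative penalties, like the one in its upper bound, appear in Baraud, Giraud and Huet (2009). Steinberger and Leeb (2023) obtain conditional validity for stable algorithms. Our converses concern validity together with shortness.

Several tools are borrowed. Lemma A.2 starts from the random weighting argument of Barvinok and Samorodnitsky (2007), which is related to Talagrand's (1994) minoration for exponential variables. Lemma A.4 adapts the chain-rule proof of Shearer's inequality. Appendix C uses a diffuse-prior argument of Hunt–Stein type. The posterior calculation in Appendix D is in the spirit of Reeves, Xu and Zadik (2019).

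## 2. The data-generating process and the quantities of interest

Let $\mathcal P$ be the set of centered nondegenerate Gaussian laws of $(x,y)\in\mathbb R^p\times\mathbb R$, where $p$ is finite and otherwise unrestricted. The training sample $(X,Y)$ consists of $n$ independent draws, and $(x^{(f)},y^{(f)})$ is a further draw. A model is a set $m\subset\{1,\dots,p\}$ with $|m|\le n-2$. It is fitted without intercept, and $\hat\theta(m)$ is its least-squares estimator. Put
$$\sigma^2(m)=\operatorname{Var}[y\mid x_i,\ i\in m],\qquad \rho^2(m)=E\big[(y^{(f)}-x^{(f)\prime}\hat\theta(m))^2\mid X,Y\big],$$
$$\rho_*=\min_{m\in\mathcal M}\rho(m),\qquad \mathrm{GCV}(m)=\frac{n\,\mathrm{RSS}(m)}{(n-|m|)^2}.$$

A prediction interval $I$ is any interval whose endpoints are measurable functions of $(X,Y,x^{(f)})$. Its conditional coverage and conditional mean length are
$$\operatorname{cov}(I)=P(y^{(f)}\in I\mid X,Y),\qquad \operatorname{len}(I)=E[\,|I|\mid X,Y].$$
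Fix $\alpha\in(0,1/2)$ and let $q=\Phi^{-1}(1-\alpha/2)$. The conditional prediction error of model $m$ is $N(0,\rho^2(m))$. The infeasible interval of the best candidate therefore has length $2q\rho_*$.

We use the following known fact (Breiman and Freedman, 1983; Leeb, 2008a).

**Lemma 2.1.** *If $|m|=k$ and $\nu=n-k$, then jointly*
$$\frac{\mathrm{RSS}(m)}{\sigma^2(m)}\sim\chi^2_\nu,\qquad \frac{\rho^2(m)}{\sigma^2(m)}\sim1+\frac{\chi^2_k}{\chi^2_{\nu+1}},$$
*with three independent chi-square variables.*

Chernoff bounds for chi-square variables then give
$$P\left(\left|\log\frac{\mathrm{GCV}(m)}{\rho^2(m)}\right|>t\right)\le C\exp[-c\,(n-|m|)\min(t,t^2)],\qquad t>0.\tag{2}$$
Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute, except for dependence on $\gamma$ or $\alpha$ where indicated.

## 3. Evaluating the candidate models

The population residual of model $m$ is $y-E[y\mid x_i,\ i\in m]$. Overlapping models often have almost identical residuals. Our first result shows that no pattern of overlap can enforce this under all laws.

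**Proposition 3.1.** *There is an absolute constant $c_0>0$ with the following property. For every family $\mathcal M$, there are a law in $\mathcal P$ and at least $c_0(\#\mathcal M)^{c_0}$ candidates whose population residuals have pairwise correlations of absolute value at most $1-c_0$.*

For estimators $\tilde\rho^2(m)>0$, $m\in\mathcal M$, let
$$\operatorname{err}(\tilde\rho^2)=\max_{m\in\mathcal M}\left|\log\frac{\tilde\rho^2(m)}{\rho^2(m)}\right|.$$

**Theorem 3.2.** *Fix $\gamma<1$. There are constants $c,C$, depending only on $\gamma$, such that the following holds for every $n$ and every family with $|\mathcal M|\le\gamma n$. Put $L=1+\log\#\mathcal M$ and $\psi=\sqrt{L/n}+L/n$. Then*
$$\sup_{P\in\mathcal P}P(\operatorname{err}(\mathrm{GCV})>C\psi)\le0.01,\qquad \inf_{\tilde\rho^2}\sup_{P\in\mathcal P}P(\operatorname{err}(\tilde\rho^2)>c\psi)\ge\frac14.$$

Even for a chain of $n/2$ nested models, the minimax error is thus of order $\sqrt{(\log n)/n}$.

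## 4. Selection and prediction intervals

The next result allows $|\mathcal M|/n\to1$. All $o(1)$ and $o_P(1)$ terms in it are uniform over $\mathcal P$, and $p$ may depend on $n$.

**Theorem 4.1.** *Let $\mathcal M=\mathcal M(n)$ be any sequence of families with $n-|\mathcal M|\to\infty$. The following are equivalent.*

(a) *$\Lambda(\mathcal M)\to0$.*

(b) *$\operatorname{err}(\mathrm{GCV})=o_P(1)$.*

(c) *Some estimators satisfy $\operatorname{err}(\tilde\rho^2)=o_P(1)$.*

(d) *For some estimator $\tilde\theta\in\mathbb R^p$, the predictor $x^{(f)\prime}\tilde\theta$ has conditional mean-squared error at most $(1+o_P(1))\rho_*^2$.*

(e) *Some prediction interval satisfies $P(y^{(f)}\in I)\ge1-\alpha-o(1)$ and $\operatorname{len}(I)\le(1+o_P(1))\,2q\rho_*$.*

*If these hold and $\hat m$ minimizes GCV, the interval $x^{(f)\prime}\hat\theta(\hat m)\pm q\sqrt{\mathrm{GCV}(\hat m)}$ has conditional coverage $1-\alpha+o_P(1)$ and length $(1+o_P(1))\,2q\rho_*$.*

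Statement (d) covers every model selector, as well as shrinkage and model averaging. Statement (e) asks only for unconditional coverage. If $|\mathcal M|\le\gamma n$, then
$$\frac{\log\#\mathcal M-\log n}{n}\le\Lambda\le\frac{\log\#\mathcal M}{(1-\gamma)n}.\tag{3}$$
In that regime, the condition $\log\#\mathcal M=o(n)$ suggested by (1) is necessary for every sequence of families.

When $\Lambda$ is not small, validity must be bought with extra length. For a constant $B$, define
$$U(m)=B\,(\#\mathcal M_{|m|})^{1/(n-|m|)}\sqrt{\frac{\mathrm{RSS}(m)}{n-|m|}}.$$
Let $\check m$ minimize $U$, and let $\check I$ be the interval $x^{(f)\prime}\hat\theta(\check m)\pm qU(\check m)$.

**Theorem 4.2.** *Fix $\gamma<1$. There are constants $B,C,c$, depending only on $\gamma$ and $\alpha$, such that the following holds for every $n$ and every family with $|\mathcal M|\le\gamma n$.*

(i) *Under every law in $\mathcal P$, with probability at least $1-e^{-n}$,*
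$$\rho(\check m)\le U(\check m)\le Ce^\Lambda\rho_*.$$
*On this event $\operatorname{cov}(\check I)\ge1-\alpha$ and $\operatorname{len}(\check I)\le Ce^\Lambda\,2q\rho_*$.*

(ii) *For every prediction interval $I$, there is a law in $\mathcal P$ with $x\sim N(0,I_p)$ under which*
$$P\big(\operatorname{cov}(I)\ge1-\alpha,\ \operatorname{len}(I)\le ce^\Lambda\,2q\rho_*\big)<\tfrac12.$$
*Likewise, for every point predictor, there is such a law under which its conditional root mean-squared error exceeds $ce^\Lambda\rho_*$ with probability greater than $1/2$.*

For all subsets of 64 among 8,192 variables and $n=88$, the factor $e^\Lambda$ is about $5\times10^6$. This figure only indicates scale, since we have not tracked the constants.

## 5. Conclusion

As long as residual degrees of freedom diverge, GCV matches the conditionally best candidate uniformly over Gaussian laws whenever any method does. To match it in larger families one must restrict the law of the data.

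**Remark 5.1.** The least favorable laws used for Theorems 3.2 and 4.1 can be nearly collinear. We make no claim about these problems under a bound on the condition number. Theorem 4.2(ii), by contrast, uses independent regressors.

**Remark 5.2.** Near saturation it matters that $\rho_*$ is a conditional benchmark. Take all $k$-subsets of $k+j$ variables, with $n-k\sim\sqrt n$ and $j\sim\sqrt{n/\log n}$. By Lemma 2.1, fitting all $k+j$ variables gives prediction error at most $(1+o_P(1))\min_mE\rho^2(m)$. But $\Lambda\to\infty$, so (d) and (e) fail.

**Remark 5.3.** We have not determined the best rate at which the length ratio can approach one when $\Lambda\to0$.

## Appendix A. Four lemmas on set systems

For a set $a$, let $\mathbb R^a$ be the space of vectors supported on $a$, and let $w_a$ be the projection of $w$ onto it.

**Lemma A.1.** *Let $1\le K\le\ell$, and let $\mathcal A$ consist of at least $e^{4\ell}$ sets of size $k$. Then one of the following holds.*

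(I) *At least $e^\ell$ members satisfy $|m\setminus m'|>K$ pairwise.*

(II) *For some $m_0\in\mathcal A$ and $1\le j\le K$, at least $e^\ell$ distinct sets of size $j$ occur as $m\setminus m_0$, $m\in\mathcal A$.*

(III) *The same as (II), with $m_0\setminus m$ in place of $m\setminus m_0$.*

*Proof.* Suppose all three fail. A maximal subfamily with pairwise differences larger than $K$ has fewer than $e^\ell$ members. Every $m$ satisfies $|m\setminus m_0|\le K$ for some member $m_0$ of it. Since $m$ is determined by $m\setminus m_0$ and $m_0\setminus m$, each $m_0$ accounts for at most $1+Ke^{2\ell}\le e^{3\ell}$ sets. Hence $\#\mathcal A<e^{4\ell}$, a contradiction. ∎

**Lemma A.2.** *Let $\mathcal A$ be a family of subsets of $\{1,\dots,p\}$, let $L=\log\#\mathcal A$, and let $g\sim N(0,I_p)$.*

(a) *$E\max_{a\in\mathcal A}\|g_a\|^2\ge L/2$.*

(b) *If $1\le|a|\le L$ for all $a\in\mathcal A$, there is $w\in(0,\infty)^p$ such that at least $e^{L/288}-1$ of the vectors $w_a/\|w_a\|$ are at mutual distance at least $1/24$.*

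*Proof.* Let $\xi_i$ be independent with density $e^{-|t|}/2$. For real $s,t$,
$$E\max(s+\xi_1,t)=\max(s,t)+\tfrac12e^{-|s-t|}\ge\tfrac12\log(e^{2s}+e^{2t}).$$
Split $\mathcal A$ according to whether $p\in a$. Jensen's inequality in the first $p-1$ coordinates and induction on $p$ give
$$E\max_{a\in\mathcal A}\sum_{i\in a}\xi_i\ge L/2.\tag{4}$$
For $t\ge0$ we have $2P(g_1^2>t)\ge P(g_1^2+g_2^2>2t)=e^{-t}$. So $g_i^2$ stochastically dominates $\xi_i$, which proves (a).

For (b), represent $\xi_i=w_ig_i$, where $w_i>0$ and the $w_i^2/2$ are independent standard exponentials, independent of $g$. Since $Ee^{w_i^2/4}=2$,
$$E\max_a\|w_a\|^2\le4\log(e^L2^L)\le7L.$$
Put $\Gamma(w)=E_g\max_a(g'w_a/\|w_a\|)_+$. By (4), $L/2\le\sqrt{7L}\,\sup_w\Gamma(w)$, so $\Gamma(w)\ge\sqrt L/6$ for some $w$. Take a maximal $1/24$-separated subset of the vectors $w_a/\|w_a\|$, say of size $J$. The usual bound for Gaussian maxima gives
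$$\sqrt L/6\le\sqrt{2\log(J+1)}+\tfrac1{24}\sqrt{2\log(e^L+1)}\le\sqrt{2\log(J+1)}+\sqrt L/12.$$
Hence $\log(J+1)\ge L/288$. ∎

**Lemma A.3.** *There is an absolute $c>0$ such that the following holds for all sufficiently large $K$. Let $\mathcal A$ consist of at most $e^{cK}$ sets of size $k$, with $|m\setminus m'|>K$ pairwise.*

(a) *There are $v_1,\dots,v_p\in\mathbb R^{k+1}$ such that each $(v_i)_{i\in m}$, $m\in\mathcal A$, spans a hyperplane, and the unit normals have pairwise inner products in $[-1/2,1/2]$.*

(b) *There is a $(k-1)\times p$ matrix $A$ such that each $\mathbb R^m\cap\ker A$, $m\in\mathcal A$, is a line, and unit vectors on these lines have pairwise inner products in $[-1/2,1/2]$.*

*Proof.* Choose all entries independent standard normal. The rank conditions hold almost surely. By a union bound, it suffices to show that a pair with $|m\setminus m'|=j$ fails with probability at most $Ce^{-c'j}$.

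In (a), condition on $(v_i)_{i\in m\cap m'}$. Up to sign, the two normals are then independent and uniform on the unit sphere of a $(j+1)$-dimensional space. The bound for spherical caps applies.

In (b), $\mathbb R^{m\cup m'}\cap\ker A$ is a uniformly distributed subspace of dimension $j+1$. Represent it as the range of a $(k+j)\times(j+1)$ standard Gaussian matrix $G$. The two lines are spanned by $Gs$ and $Gt$, where the unit vectors $s$ and $t$ annihilate the rows in $m'\setminus m$ and in $m\setminus m'$, respectively. Up to sign, these vectors are independent and uniform, so $|s't|\le1/8$ except with probability $Ce^{-c'j}$.

Given $s$ and $t$, the product $(Gs)'(Gt)$ is a sum over $m\cap m'$ of independent products of standard normals, each with mean $s't$. By Bernstein's inequality, its absolute value is at most $k(|s't|+1/8)$, except with probability $Ce^{-c'k}$. Finally, $\|Gs\|^2$ and $\|Gt\|^2$ are each $\chi^2_k$, so both exceed $k/2$ except with probability $Ce^{-c'k}$. Since $j\le k$, the claim follows. ∎

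**Lemma A.4.** *Let $m$ be uniform on a family of $e^L>1$ sets of size $k$. There are nonnegative unit vectors $v(m)\in\mathbb R^m$ such that, for every set $T$ with $|T|\le k$ and every $s\in[0,1]$,*
$$P\big(\|v(m)_{T^c}\|^2\le s\big)\le4^ke^{-(1-s)L}.$$

*Proof.* List $m$ as $a_1<\dots<a_k$. Let $p_i(m)$ be the conditional probability of the value $a_i$ given its predecessors, so that $\prod_ip_i(m)=e^{-L}$. Define $v(m)_{a_i}^2=-L^{-1}\log p_i(m)$.

The event in question says that $\prod_{i\in D}p_i(m)\le e^{-(1-s)L}$, where $D=\{i:a_i\in T\}$. There are at most $4^k$ possibilities for $(D,m\cap T)$, and each one fixes $(a_i)_{i\in D}$. Summing successively over $a_k,\dots,a_1$ shows that the sum of $\prod_{i\notin D}p_i(m)$, over all $m$ with these fixed values, is at most one. Each possibility therefore contributes at most $e^{-(1-s)L}$. ∎

## Appendix B. Proofs for Section 3

*Proof of Proposition 3.1.* We may assume that $\#\mathcal M$ is large. The normalized residual of $m$ is continuous in the law wherever $y$ and $(x_i)_{i\in m}$ are linearly independent. Thus degenerate examples with this property suffice, since a little independent noise can be added afterwards. Below, the variables $f$, $f_l$ and $z_i$ are independent standard normals.

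Suppose first that at least $\sqrt{\#\mathcal M}$ different model sizes occur. Take a $p\times p$ matrix $G$ with no vanishing minor, and set
$$x_i=\sum_{l=1}^p\epsilon^lG_{li}f_l,\qquad y=\sum_{l=1}^{p+1}\delta^lf_l.$$
Any $k$ regressors have linear combinations $\epsilon^lf_l+O(\epsilon^{k+1})$ for $l\le k$. Their span therefore tends to that of $f_1,\dots,f_k$ as $\epsilon\to0$. If next $\delta\to0$, the normalized residual tends to $f_{k+1}$. Models of different sizes thus have almost uncorrelated residuals.

Otherwise some $\mathcal M_k$ has at least $\sqrt{\#\mathcal M}$ members. Apply Lemma A.1 with $K=\ell=(\log\#\mathcal M)/8$.

In case (I), apply Lemma A.3(a) to $\lfloor e^{c\ell}\rfloor$ of the separated models. Set $x_i=v_i'(f_1,\dots,f_{k+1})'$, and let $y$ be a generic linear combination of these $f_l$. The residual directions are the normals.

In case (II), apply Lemma A.2(b) to the sets $a=m\setminus m_0$. Set $y=f$, let $x_i=z_i$ for $i\in m_0$, and let $x_i=z_i+w_if/\epsilon$ otherwise. The residual of $m$ is proportional to $\epsilon f-w_a'z$. Let $\epsilon\to0$.

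In case (III), apply Lemma A.2(b) to the sets $a=m_0\setminus m$. Set $x=z$ and $y=w_{m_0}'z$. The residual of $m$ is $w_a'z$.

In the last two cases the vectors $w_a$ are nonnegative, so their separation bounds the absolute correlations away from one. ∎

*Proof of Theorem 3.2.* The upper bound follows from (2) and a union bound. Constants may now depend on $\gamma$. Suppose that $\operatorname{err}(\tilde\rho^2)\le t$ with probability at least $3/4$ under every law. With $L_1=\min(L,n)$, we prove
$$t\ge c\sqrt{L_1/n}\qquad\text{and}\qquad t\ge L/n-C.\tag{5}$$
Together these imply $t\ge c\psi$.

*The first inequality for bounded $L_1$.* Let $x\sim N(0,I_p)$, and let $y$ be independent of $x$, with variance $1$ or $1+\lambda$. For $\lambda=c/\sqrt n$, the two laws of the sample are within $1/8$ in total variation. For a fixed candidate, the respective targets are $1+\|\hat\theta(m)\|^2$ and $1+\lambda+\|\hat\theta(m)\|^2$. Under the first law, $\|\hat\theta(m)\|^2\le C$ with probability at least $7/8$. There is therefore a sample on which this bound holds and the estimator is accurate for both targets. Hence $t\ge c/\sqrt n$.

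*The first inequality for large $L_1$.* Take the law $P_0$ of Proposition 3.1. Keep a subfamily $\mathcal M'$ of the separated models with $c_1L_1\le\log\#\mathcal M'\le2c_1L_1$, where $c_1$ is small. Give the linear combinations of $(x,y)$ the covariance inner product of $P_0$, and let $e_m$ be the normalized residuals. For $m\in\mathcal M'$, define the law $P_m$ by the covariance form
$$\langle u,v\rangle+\lambda\langle u,e_m\rangle\langle v,e_m\rangle,\qquad \lambda^2=\frac{\log\#\mathcal M'}{n}\le1.$$
Its Kullback–Leibler divergence from $P_0$ is at most $\lambda^2/4$ per observation. By Fano's inequality, no rule identifies a uniformly drawn $m\in\mathcal M'$ with probability above $1/2$.

Write $y-x'\hat\theta(m)=\sigma_{P_0}(m)\,w_m$, where $w_m=e_m+g_m$ and $g_m$ lies in the span of $(x_i)_{i\in m}$. For a given sample, the value of $\rho^2(m)$ under $P_{m'}$ is
$$\sigma^2_{P_0}(m)\big(\|w_m\|^2+\lambda\langle w_m,e_{m'}\rangle^2\big).\tag{6}$$
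Under $P_m$, the law of $(x_i)_{i\in m}$ and the population regression on these variables are the same as under $P_0$. For a fixed unit vector $v$, the variable $\langle g_m,v\rangle$ is then distributed as $N(0,1)/(\chi^2_{n-|m|+1})^{1/2}$ times a constant of size at most $\sqrt2$. Hence
$$P_m(|\langle g_m,v\rangle|>c_0/2)\le Ce^{-cn}.$$
If $c_1$ is small and $L_1$ is large, it follows that, with $P_m$-probability at least $7/8$,
$$\|w_m\|^2\le C\quad\text{and}\quad|\langle w_m,e_{m'}\rangle|\le1-c_0/2\ \text{ for all }m'\in\mathcal M'\setminus\{m\}.$$
Since $\langle w_m,e_m\rangle=1$, the logarithm of (6) at $m'=m$ then exceeds its value at every other $m'$ by at least $c\lambda$.

Now output an index $m'$ for which $\operatorname{err}(\tilde\rho^2)$, computed under $P_{m'}$, is at most $t$. If $2t<c\lambda$, this rule is correct with probability at least $5/8$. That contradicts Fano's inequality, so $t\ge c\lambda/2$.

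*The second inequality.* Let $\tilde m$ minimize $\tilde\rho$. When $\operatorname{err}(\tilde\rho^2)\le t$, the interval $x^{(f)\prime}\hat\theta(\tilde m)\pm qe^{t/2}\tilde\rho(\tilde m)$ has conditional coverage at least $1-\alpha$ and length at most $e^t\,2q\rho_*$. Take $\alpha=1/4$. Theorem 4.2(ii), which is proved independently in Appendix D, gives $t\ge\Lambda-C$. Now use (3). ∎

## Appendix C. Proof of Theorem 4.1

Under (a), inequality (2) gives, for $0<t<1$,
$$P(\operatorname{err}(\mathrm{GCV})>t)\le C\sum_{\nu\ge n-|\mathcal M|}e^{-(ct^2-\Lambda)\nu}\to0.$$
This proves (b), and with it (c) and the last sentence of the theorem. Under (c), selecting the minimizer of $\tilde\rho$ gives (d) and (e). It remains to show that each of (d) and (e) implies (a).

### C.1. Removing a common subspace

The first step lowers the effective sample size from $n$ to roughly $\nu=n-k$.

A *reduction* consists of a subfamily $\mathcal M'\subset\mathcal M_k$, a $(k-s)\times p$ matrix $A$, and a $d\times p$ matrix $\Psi$. For each $m\in\mathcal M'$, we require that $A$ map $\mathbb R^m$ onto $\mathbb R^{k-s}$ and that $\Psi$ be injective on $\mathbb R^m\cap\ker A$. Then
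$$S_m=\Psi(\mathbb R^m\cap\ker A)$$
is an $s$-dimensional subspace of $\mathbb R^d$.

Put $N=\nu+s$. In the *reduced experiment*, $b\in\mathbb R^d$ is drawn from a prior, and
$$Y^\circ=Z^\circ b+e^\circ\in\mathbb R^N,\qquad y^\circ=z^{\circ\prime}b+e_0^\circ.$$
All entries of $Z^\circ,z^\circ,e^\circ,e_0^\circ$ are independent standard normals. Let $\hat b_m$ be the least-squares estimator restricted to $S_m$. An interval in this experiment may depend on $(Z^\circ,Y^\circ,z^\circ)$ and on independent randomization.

**Lemma C.1.** *Assume (d) or (e). Suppose that a sequence of reductions, priors and bounded numbers $R=R_n$ satisfies*
$$P\Big(1+\min_{m\in\mathcal M'}\|\hat b_m-b\|^2\le R^2\Big)\to1.$$
*Then there are intervals $J$ with $P(y^\circ\in J)\ge1-\alpha-o(1)$ and $E|J|\le2qR+o(1)$.*

*Proof.* Let $f,z,\zeta,e$ be independent standard Gaussians of dimensions $k-s,d,p,1$. Consider the laws in $\mathcal P$ given by
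$$x=A'f+\epsilon\Psi'z+\epsilon^2\zeta,\qquad y=f'\beta+z'b+e.$$
Draw $b$ from its prior and, independently, $\beta\sim N(0,T^2I)$. For each $n$ we will choose $T$ large and then $\epsilon$ small.

Let $F$ and $Z$ be the training matrices of $f$ and $z$. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the range of $F$. Define
$$Z^\circ=O'Z,\quad Y^\circ=O'Y,\quad \tilde\beta=(F'F)^{-1}F'Y,\quad a=F(F'F)^{-1}f^{(f)},\quad \omega^2=1+\|a\|^2,$$
$$z^\circ=(z^{(f)}-Z'a)/\omega,\qquad y^\circ=(y^{(f)}-f^{(f)\prime}\tilde\beta)/\omega.$$
Since $O'a=0$, the variables $(b,Z^\circ,Y^\circ,z^\circ,y^\circ)$ form the reduced experiment. Also,
$$\omega^2\sim1+\chi^2_{k-s}/\chi^2_{N+1},\qquad\text{so}\qquad \omega^2=(1+o_P(1))\,n/N.\tag{7}$$

*Choice of $T$.* Let $\Xi$ collect the training and future values of $(f,z,\zeta)$. The parameter $b$ and the two error terms of the reduced experiment are independent of $\Xi$. None of $\Xi$, $b$, $Y^\circ$, $y^\circ$ and $\tilde\beta-\beta$ involves $\beta$. Hence the laws of
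$$(\Xi,b,Y^\circ,y^\circ,\tilde\beta)\qquad\text{and}\qquad(\Xi,b,Y^\circ,y^\circ,\beta)\tag{8}$$
are within $1/n$ in total variation for large $T$. Under the second law, $(\Xi,\beta)$ can be generated from $(Z^\circ,z^\circ)$ by independent randomization.

*Choice of $\epsilon$.* As $\epsilon\to0$, the span of $(x_i)_{i\in m}$ tends to the span of the coordinates of $f$ and the variables $z'v$, $v\in S_m$. To see this, extend a basis of $\mathbb R^m\cap\ker A$ to a basis of $\mathbb R^m$, and divide the kernel vectors by $\epsilon$.

In the limiting regression, the coefficient of $z$ is $\hat b_m$. Given $(F,b,Z^\circ,Y^\circ)$, the error in the coefficient of $f$ is centered Gaussian with covariance $(1+\|\hat b_m-b\|^2)(F'F)^{-1}$. Take the $m$ that minimizes $\|\hat b_m-b\|$. Its conditional mean-squared error is $1+\|\hat b_m-b\|^2$ times a variable distributed as in (7). Least-squares fits are almost surely continuous in the subspace. For small enough $\epsilon$, therefore,
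$$\rho_*\le(1+o_P(1))R\sqrt{n/N}.$$

*The interval.* There is now an interval $I$ with unconditional coverage at least $1-\alpha-o(1)$ and
$$\operatorname{len}(I)\le(1+o_P(1))\,2qR\sqrt{n/N}.$$
Under (e) this is immediate. Under (d), take $x^{(f)\prime}\tilde\theta\pm qR\sqrt{n/N}$.

The law of $x$ is fixed, so $\operatorname{len}(I)$ is a statistic. Let $\delta_n\to0$ slowly, and put $J=(I-f^{(f)\prime}\tilde\beta)/\omega$ if
$$\operatorname{len}(I)\le(1+\delta_n)\,2qR\sqrt{n/N}\quad\text{and}\quad\omega\ge(1-\delta_n)\sqrt{n/N}.$$
Otherwise put $J=\{0\}$. This interval is a function of $(\Xi,Y^\circ,\tilde\beta)$ and has the required coverage and mean length.

Finally, replace $\tilde\beta$ by $\beta$ in this function. By (8), the coverage changes by at most $1/n$. The length bound is enforced by the truncation and persists, because $x^{(f)}$ is independent of the modified training sample. ∎

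**Lemma C.2.** *In the reduced experiment, let $b$ be uniform on a set of points of norm $\lambda\le1$ at mutual distance at least $\lambda/24$. Suppose that the logarithm of their number is at least $2N\lambda^2+3$. Then every interval $J$ satisfies*
$$P(y^\circ\in J)\le1-\alpha+\varphi(q)(E|J|-2q)-c_\alpha\lambda^2,$$
*where $\varphi$ is the standard normal density and $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* We may assume $E|J|<\infty$. For a fixed interval with midpoint $t_J$,
$$P(N(\mu,1)\in J)-\varphi(q)|J|=1-\alpha-2q\varphi(q)-\int_{J\triangle[\mu-q,\mu+q]}|\varphi(t-\mu)-\varphi(q)|\,dt.$$
The symmetric difference has measure at least $2\min(|t_J-\mu|,q)$. The integrand is at least $c_\alpha\min(1,\operatorname{dist}(t,\{\mu\pm q\}))$. So the integral is at least $c_\alpha\min(1,(t_J-\mu)^2)$. We apply this conditionally, with $\mu=z^{\circ\prime}b$.

Let $\tilde b$ be an independent draw from the posterior given $(Z^\circ,Y^\circ)$. The mutual information between $b$ and these data is at most $N\lambda^2/2$. Fano's inequality gives $P(\tilde b\ne b)\ge3/4$. The triples $(J,z^\circ,b)$ and $(J,z^\circ,\tilde b)$ have the same law, and $z^\circ$ is independent of $(b,\tilde b)$. Thus
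$$2E\min\big(1,(t_J-z^{\circ\prime}b)^2\big)\ge E\min\big(1,(z^{\circ\prime}(b-\tilde b))^2/4\big)\ge c\lambda^2.\qquad∎$$

For a prior of this kind, the two lemmas together force
$$R\ge1+c_\alpha\lambda^2-o(1).\tag{9}$$

### C.2. The three cases

Assume (d) or (e), and suppose that (a) fails. Along a subsequence there are $k=k_n$ and a fixed $\delta>0$ with $\log\#\mathcal M_k\ge4\delta\nu$, where $\nu=n-k\to\infty$. We may take $\delta$ as small as we wish.

Apply Lemma A.1 with $\ell=\delta\nu$ and $K=\eta\ell$, where $\eta$ is a small constant depending only on $\alpha$. After passing to a further subsequence, the same case occurs for all $n$.

**Case (I).** Apply Lemma A.3(b) to $\lfloor e^{cK}\rfloor$ of the separated models, and let $\Psi$ be the identity. This is a reduction with $s=1$, in which the $S_m$ are well-separated lines. Choose one point of norm $\lambda$ on each line, with $\lambda^2=c'\eta\delta$ and $c'$ small, and let $b$ be uniform on these points. Lemma C.2 applies.

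On the line containing $b$, we have $\|\hat b_m-b\|^2=O_P(1/\nu)$. So we may take $R\to1$, which contradicts (9).

**Case (II).** Let $A$ have $k-j$ rows. Let its columns outside $m_0$ vanish, and let any $k-j$ of its columns in $m_0$ be linearly independent. With $\Psi$ the identity, this gives a reduction with $s=j$ and $S_m=\mathbb R^{m\setminus m_0}$.

By Lemma A.2(b), these subspaces contain at least $e^{\ell/288}-1$ unit vectors at mutual distance at least $1/24$. Scale them by $\lambda$, where $\lambda^2=\delta/2400$, and let $b$ be uniform on the resulting points. Since $N\le2\nu$, Lemma C.2 applies for large $n$.

In the subspace containing $b$, we have $\|\hat b_m-b\|^2\sim\chi^2_j/\chi^2_{\nu+1}$. This is at most $2\eta\delta$ with probability tending to one. So we may take $R=1+\eta\delta$, which contradicts (9) if $\eta$ is small.

**Case (III).** Here we show that some candidate predicts well by chance, and that no procedure can match it. The constants are chosen in this order: $\kappa$ small and absolute, $\tau\ge1$ large, and then $\eta\le\kappa$ and $\delta$ small.

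Put $d=\lceil\ell\rceil$. Since $2^k\ge e^\ell$, we have $d\le k$. Keep $\lceil e^{\kappa d}\rceil$ models with distinct sets $r=m_0\setminus m$ of size $j$. Let $H$ be a $k\times d$ standard Gaussian matrix with rows $h_i'$, $i\in m_0$.

Choose $A$ block diagonal. Its first block maps $\mathbb R^{m_0}$ onto $\mathbb R^{k-d}$ and has the range of $H$ as kernel. Its second block maps the remaining coordinates to $\mathbb R^j$, with any $j$ columns independent. Let $\Psi$ be a left inverse of $H$ on the coordinates in $m_0$, and zero elsewhere. Almost surely this is a reduction, with
$$S_m=\{v:H_rv=0\},\qquad s=d-j,\qquad \delta/2\le d/N\le\delta+o(1),$$
where $H_r$ consists of the rows in $r$. Take the prior $b\sim N(0,\tau^2I_d/N)$.

Let $G=Z^{\circ\prime}Z^\circ$, let $\hat b$ be the unrestricted least-squares estimator, and let $\Gamma_r=H_rG^{-1}H_r'$. Then $\hat b_m=\hat b-G^{-1}H_r'\Gamma_r^{-1}H_r\hat b$. With $\|v\|_G^2=v'Gv$,
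$$\|\hat b-b\|_G^2-\|\hat b_m-b\|_G^2=2\,(H_r(\hat b-b))'\Gamma_r^{-1}H_r\hat b-(H_r\hat b)'\Gamma_r^{-1}H_r\hat b.\tag{10}$$

The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). With probability tending to one, the eigenvalues of $G/N$ are therefore $1+O(\sqrt\delta)$. By a union bound, those of all the matrices $H_rH_r'/d$ are $1+O(\sqrt\kappa)$. For small $\kappa$ and $\delta$, this gives
$$\|(d/N)\Gamma_r^{-1}-I\|\le1/8\quad\text{for all }r.$$

Put $u=\sqrt{N/d}\,(\hat b-b)$ and $v=\sqrt{N/d}\,\hat b$. The right side of (10) is then at least $\sum_{i\in r}Q(h_i)$, where
$$Q(h)=2(h'u)(h'v)-\tfrac54(h'v)^2-\tfrac18(h'u)^2.$$
With probability tending to one, $\|u\|^2=1+O(\sqrt\delta)$ and $\|v\|^2\le C\tau^2$. Moreover $u$ is asymptotically orthogonal to $b$, whose direction is uniform and independent of $u$. For $h\perp b$ we have $Q(h)=\frac58(h'u)^2$. Hence $Q$, which has rank at most two, has one eigenvalue of at least $1/2$ and none below $-C\tau^2$.

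The matrix $H$ is independent of $(u,v)$. Conditional on $(u,v)$, we can therefore write
$$Q(h_i)\ge\tfrac12g_i^2-C\tau^2\tilde g_i^2,$$
with $g$ and $\tilde g$ independent standard Gaussian vectors.

Choose $r$ to maximize $\|g_r\|$. By Lemma A.2(a), this maximum has second moment at least $\kappa d/2$. It is a 1-Lipschitz function of $g$, so its variance is at most one. Thus $\|g_r\|^2\ge\kappa d/4$ with probability tending to one. The choice of $r$ does not involve $\tilde g$, so also $\|\tilde g_r\|^2\le2\eta d$ with probability tending to one.

For small $\eta$, the gain (10) is then at least $\kappa d/16$. Since $\|\hat b-b\|_G^2\sim\chi^2_d$, for small $\delta$ we obtain
$$P\Big(1+\min_m\|\hat b_m-b\|^2\le R^2\Big)\to1,\qquad R^2=1+\Big(1-\frac\kappa{20}\Big)\frac dN.$$
By Fubini's theorem, we may fix realizations of $H$ for which this remains true. Lemma C.1 then supplies intervals $J$.

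Given $(Z^\circ,Y^\circ,z^\circ)$, however, $y^\circ$ is normal with variance $1+z^{\circ\prime}(G+N\tau^{-2}I)^{-1}z^\circ$. For large $\tau$ and small $\delta$, this variance is at least
$$R_0^2=1+\Big(1-\frac\kappa{40}\Big)\frac dN$$
with probability tending to one. By concavity of $\Phi$ on $[0,\infty)$,
$$P(y^\circ\in J)\le2\Phi\Big(\frac{E|J|}{2R_0}\Big)-1+o(1)\le2\Phi(qR/R_0)-1+o(1).$$
The ratio $R/R_0$ stays below a constant smaller than one. This contradicts the coverage of $J$ and completes the proof. ∎

## Appendix D. Proof of Theorem 4.2

*Part (i).* Let $|m|=k$ and $\nu=n-k$. By Lemma 2.1, $\mathrm{RSS}(m)/(\nu\rho^2(m))$ is the product of $\chi^2_\nu/\nu$ and an independent variable $V\sim\mathrm{Beta}((\nu+1)/2,k/2)$, with $V=1$ if $k=0$. We have $P(\chi_\nu^2/\nu\le t)\le(et)^{\nu/2}$ and, by Stirling's formula,
$$EV^{-\nu/2}=\frac{\Gamma(1/2)\,\Gamma((n+1)/2)}{\Gamma((\nu+1)/2)\,\Gamma((k+1)/2)}\le C^n.$$
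Hence
$$P(U(m)<\rho(m))\le C^nB^{-\nu}/\#\mathcal M_k.$$
The sum over all candidates is at most $nC^nB^{-(1-\gamma)n}$, which is below $e^{-n}/2$ for large $B$.

Let $m_0$ minimize $\sigma(m)$, so that $\sigma(m_0)\le\rho_*$. Except with probability $e^{-n}/2$, we have $\mathrm{RSS}(m_0)\le Cn\sigma^2(m_0)$. Then $U(\check m)\le U(m_0)\le C_\gamma e^\Lambda\rho_*$.

*Part (ii).* We use laws with $x\sim N(0,I_p)$ and $y=x'\theta+\sigma e$. Here $e$ is an independent standard normal, $\sigma$ is fixed below, and $\theta$ is supported on a candidate. By Lemma 2.1, $\rho_*\le C_\gamma\sigma$ with probability at least $3/4$.

Suppose that, under each such law, an interval has $\operatorname{cov}(I)\ge1-\alpha$ and $\operatorname{len}(I)\le D\,2q\rho_*$ with probability at least $1/2$. Then the event
$$\mathcal G(\theta)=\{\operatorname{cov}_\theta(I)\ge1-\alpha,\ \operatorname{len}(I)\le C_{\gamma,\alpha}D\sigma\}$$
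has probability at least $1/4$ under $\theta$. A point predictor with conditional root mean-squared error at most $D\rho_*$, with probability at least $1/2$, leads to the same conclusion. By Chebyshev's inequality, it suffices to surround it by an interval of half-width $C_\gamma D\sigma/\sqrt\alpha$. We must show that $D\ge c_{\gamma,\alpha}e^\Lambda$.

Coverage $1-\alpha$ always requires $\operatorname{len}(I)\ge(1-\alpha)\sqrt{2\pi}\,\sigma$. This settles the case where $\Lambda$ is bounded by a constant depending on $\gamma$.

For larger $\Lambda$, let $k$ attain the maximum in its definition. Put $\nu=n-k$, $L=\Lambda\nu$ and $\sigma=B_1e^{-\Lambda}\le1$, where $B_1$ is a large constant. Draw $m$ uniformly from $\mathcal M_k$. With $v(m)$ from Lemma A.4, draw $\theta$ uniformly from the box
$$\prod_{i\in m}\big[v(m)_i,\ v(m)_i+n^{-1/2}\big]\subset\mathbb R^m.$$
Call this prior $\pi$. Note that $\|\theta\|\le2$. Let $\tilde\theta$ be an independent draw from the posterior. We claim that
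$$P(\|\tilde\theta-\theta\|^2\le1/2)<1/16.\tag{11}$$

Let $\varphi_\sigma$ be the $N(0,\sigma^2I_n)$ density. The density of $Y$ given $X$ is $\int\varphi_\sigma(Y-Xt)\,\pi(dt)$. With probability at least $0.99$, $Y$ lies in the ball of radius $\sqrt{500n}$, whose volume is at most $C^n$. So, for a larger $C$, this density is at least $C^{-n}$ at the observed $Y$ with probability at least $0.98$. Also,
$$E[\varphi_\sigma(Y-Xt)\mid\theta]=\big(2\pi(2\sigma^2+\|t-\theta\|^2)\big)^{-n/2}.$$
By Bayes' formula, the left side of (11) is at most
$$0.02+C^n\,E\int_{\|t-\theta\|^2\le1/2}(2\sigma^2+\|t-\theta\|^2)^{-n/2}\,\pi(dt).\tag{12}$$

Fix $\theta$ with support $m$, and put $s(m')=\|v(m')_{m^c}\|^2$. For $t$ in the box of $m'$, the quantity $\|t-\theta\|^2$ is at least $s(m')$ and at least $\|t-\theta_{m'}\|^2$. It is therefore at least their average. The uniform density on that box is $n^{k/2}$, and for $a>0$,
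$$n^{k/2}\int_{\mathbb R^k}(a+\|t\|^2)^{-n/2}dt=(\pi n)^{k/2}\frac{\Gamma(\nu/2)}{\Gamma(n/2)}\,a^{-\nu/2}\le C^na^{-\nu/2}.$$
The integral in (12) is thus at most
$$C^nE_{m'}\big[(\sigma^2+s(m'))^{-\nu/2};\ s(m')\le1/2\big],$$
where $m'$ is uniform on $\mathcal M_k$. Split this expectation at $s(m')=1/\Lambda$ and apply Lemma A.4 to both parts. This gives the bound
$$C^n4^k\big(\sigma^{-\nu}e^{-L+\nu}+\Lambda^{\nu/2}e^{-L/2}\big)\le (C')^n\big(B_1^{-\nu}+(\Lambda e^{-\Lambda})^{\nu/2}\big).$$
Since $\nu\ge(1-\gamma)n$, claim (11) follows once $B_1$ and $\Lambda$ exceed constants depending only on $\gamma$.

Given the sample, $\theta$ and $\tilde\theta$ are independent and identically distributed. By Jensen's inequality, $\mathcal G(\theta)\cap\mathcal G(\tilde\theta)$ has probability at least $1/16$. In view of (11), there are a sample and two parameters at distance greater than $1/\sqrt2$ for which both events hold.

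Fix them, and generate both future responses from the same $x^{(f)}$ and the same error. Both responses lie in $I$ with probability at least $1-2\alpha$, and then $|x^{(f)\prime}(\theta-\tilde\theta)|\le|I|$. Put $a=1/2-\alpha$. Markov's inequality for $|I|$ gives
$$P\big(|x^{(f)\prime}(\theta-\tilde\theta)|\le\operatorname{len}(I)/a\big)\ge a.$$
Since $x^{(f)\prime}(\theta-\tilde\theta)$ is $N(0,\|\theta-\tilde\theta\|^2)$, it follows that
$$\operatorname{len}(I)\ge a^2\|\theta-\tilde\theta\|\ge a^2/\sqrt2.$$
Hence $D\sigma\ge c_{\gamma,\alpha}$, that is, $D\ge c_{\gamma,\alpha}e^\Lambda$. ∎

## References

Baraud, Y., Giraud, C. and Huet, S. (2009). Gaussian model selection with an unknown variance. *Ann. Statist.* 37, 630–672.

Barvinok, A. and Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.* 158, 159–191.

Birgé, L. (2006). The Brouwer Lecture 2005: Statistical estimation with model selection. arXiv:math/0605187.

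Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* 78, 131–136.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* 22, 1947–1975.

Leeb, H. (2008a). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* 14, 661–690.

Leeb, H. (2008b). Conditional predictive inference post model selection. Slides, Model Selection Workshop, Vienna.

Leeb, H. (2009). Conditional predictive inference post model selection. *Ann. Statist.* 37, 2838–2876.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Proc. Conference on Learning Theory*.

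Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Ann. Statist.* 51, 290–311.

Stenbakken, G. N. and Souders, T. M. (1987). Test-point selection and testability measures via QR factorization of linear models. *IEEE Trans. Instrum. Meas.* 36, 406–410.

Talagrand, M. (1994). The supremum of some canonical processes. *Amer. J. Math.* 116, 283–325.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313.

Verzelen, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electron. J. Stat.* 6, 38–90.
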